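# Tight Bounds for Max Ratio Incremental Matching and Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental model of Hartline and Sharp, constraints relax over $k$ levels and each level's solution must contain the previous one. Their general technique handles the sum of the levels' values. For the max ratio objective, which protects every level, they left even bipartite matching open. We give a general technique for this objective when the ground set grows. It applies to matching in arbitrary graphs, matroid intersection, and stable sets in claw-free graphs. For weights in $[0,1]$, it rounds any fractional incremental solution in deterministic polynomial time so that every level of value $b$ loses only $O(\sqrt b)$, whatever the number of levels or the size of the instance. This loss is necessary, and improving the resulting additive approximation by more than a constant factor is NP-hard. We obtain a PTAS for all three problems with unit weights and arbitrarily many levels. For matching we also give a PTAS for polynomially bounded integer weights, and show that with unbounded weights and levels no constant factor is possible unless P = NP. The two cases left open by Hartline and Sharp, three levels with unit weights and two levels with polynomial weights, are both equivalent to bipartite exact matching.

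**Keywords:** incremental problems, approximation schemes, matching, matroid intersection, rounding

## 1 Introduction

Many classic optimization problems have versions in which a solution is assembled in stages and no decision can be withdrawn [1–3]. Hartline and Sharp [1] proposed a model for such versions of packing problems, and asked how much the incremental structure adds to a problem's difficulty. They considered two objectives. The *max sum* objective adds up the values of all levels. The *max ratio* objective compares each level with the best solution for that level alone, and takes the worst comparison.

Suppose, for instance, that workers become qualified for jobs according to a known training schedule, and that assignments are permanent. An assignment made in January may block two in June. Maximizing the total work done is a single weighted matching problem [1], but its solution may neglect some months. A plan that does well in every month must instead meet one constraint per month. This is *max ratio incremental matching*.

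For max sum, Hartline and Sharp show how to adapt any single-level algorithm. They have no such technique for max ratio. They solve two-level bipartite matching with unit weights, show that large weights make it NP-hard, and record a factor of $\frac12$ for more levels. They leave open the complexity of three levels with unit weights, and that of polynomially bounded weights.

The fractional problem is a linear program for any number of levels. The question is therefore how much of a fractional plan one integral solution can deliver at all levels at once. We answer it up to a constant factor.

**Our Results.** We consider additive values and a fixed constraint system whose elements appear over time. Our main result, Theorem 1, covers matching in arbitrary graphs, matroid intersection, and stable sets in claw-free graphs. For weights in $[0,1]$, it turns a fractional solution with level values $b_1,\dots,b_k$ into an integral one with values at least $b_\ell-C\sqrt{b_\ell}$, where $C$ is an absolute constant. Every level is preserved, so the theorem also applies to plans that trade the two objectives against each other.

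Let $\nu_\ell$ be the single-level optimum at level $\ell$, and $r^*$ the optimal ratio. For unit weights we obtain value $r^*\nu_\ell-O(\sqrt{\nu_\ell})$ at every level, and a polynomial-time approximation scheme (PTAS). The square root is the true threshold: for some constant $c>0$, additive error $c\sqrt{\nu_\ell}$ is NP-hard to achieve even for bipartite matching. Table 1 lists these and our other results for matching. All of our algorithms and reductions are deterministic.

**Table 1.** Max ratio incremental bipartite matching. Weights are integers, and the negative results assume P ≠ NP. The approximation algorithms work in arbitrary graphs.

| Weights | Levels | Hartline and Sharp [1] | This paper |
|---|---|---|---|
| unit | fixed $k\ge3$ | factor $\frac12$; complexity open | equivalent to bipartite exact matching |
| unit | part of input | factor $\frac12$ | additive error $\Theta(\sqrt{\nu_\ell})$; PTAS, no FPTAS |
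| polynomial | fixed $k\ge2$ | complexity open | equivalent to bipartite exact matching |
| polynomial | part of input | complexity open | PTAS, no FPTAS |
| unbounded | part of input | NP-hard | no factor $2^{-\mathrm{poly}(n)}$ for $n$ edges |

Section 2 defines the problems and Section 3 proves the rounding theorem. Section 4 derives the tight additive bound and treats a fixed number of levels. Section 5 treats weights with many levels.

**Related Work and Extensions.** Much subsequent work on the model concerns knapsack, where max sum has a PTAS [4] and a generalization has a quasi-polynomial scheme [5]. Megow and Mestre [6] study the best ratio for a given knapsack instance. Bernstein, Disser and Groß [3] bound worst-case ratios under a growing cardinality constraint.

For fixed $k$, the levels can be treated as separate objectives. Approximation schemes for matching then follow from the methods of [7, 8], with $k$ in the exponent of the running time. Arora, Frieze and Kaplan [9] round fractional matchings by merging them in pairs and cutting long alternating paths, and we use their merging scheme. Chekuri, Vondrák and Zenklusen [10] give a randomized rounding for matchings and matroid intersection that discards a $\gamma$ fraction of the value and inflates variances by $O(1/\gamma)$; see also [11]. Balancing the two effects gives error about $b^{2/3}$ on a set of value $b$. With enumeration this should already yield a randomized PTAS for unit weights, but it does not give the tight error.

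Closest to Theorem 1 is a recent preprint [12], which meets fairness constraints on color classes in matchings and matroid intersection with additive error $O(\log n)$. It too passes from two matroids to a graph. An error of $O(\log n)$ per class, applied to blocks of consecutive elements, gives $O(\sqrt{b\log n}+\log n)$ on a level of value $b$. Theorem 1 removes all dependence on $n$, which makes it tight and lets it yield a PTAS. Our count of tight constraints is standard in iterative rounding [13]. Alternating between basic solutions and new cuts appears in the necklace splitting algorithm of Alon and Graur [14]. Section 5 uses random separation [15] and color coding [16].

*Exact matching* [17] asks for a perfect matching with a prescribed number of red edges. It has a randomized polytime algorithm [18]. A preprint of Du [19] announces a deterministic one for bipartite graphs. We have not verified that claim and do not use it.

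No PTAS can cover the whole incremental model, since max ratio flow is hard to approximate [1]. We do not know whether Theorem 1 extends to matroid parity.

## 2 Preliminaries

**Single-Level Problems.** A packing problem has a ground set $X$ of size $n$, a nonempty family $\mathcal F\subseteq2^X$ closed under subsets, and rational weights $w\ge0$. For a vector $x$ and a set $Y$, write $wx(Y)=\sum_{e\in Y}w_ex_e$.

We call $\mathcal F$ *bimatroidal* if, given $A,B\in\mathcal F$, one can construct two matroids on $A\cup B$, with polytime independence tests, such that $A$ and $B$ are independent in both and every common independent set belongs to $\mathcal F$. The matroids may depend on $A$ and $B$.

We call $\mathcal F$ *tractable* if a maximum weight member can be found in polytime for any weights. The ellipsoid method then solves linear programs over $\mathrm{conv}(\mathcal F)$ with additional explicit constraints, and writes the solution as a convex combination of members of $\mathcal F$ [20].

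**Incremental Problems.** An instance specifies sets $X_1\subseteq\dots\subseteq X_k=X$, and level $\ell$ permits the members of $\mathcal F$ contained in $X_\ell$. The *level of an element* is the first level that contains it. A solution is a chain $S_1\subseteq\dots\subseteq S_k$ of permitted sets. Delaying an element never helps, so we identify a solution with one set $S\in\mathcal F$ and put $S_\ell=S\cap X_\ell$.

Let $\nu_\ell=\max_{S\in\mathcal F}w(S_\ell)$, and assume $\nu_1>0$. The max ratio problem is to maximize $\min_\ell w(S_\ell)/\nu_\ell$, and its optimum is $r^*$. A *fractional solution* is a point $x\in\mathrm{conv}(\mathcal F)$, and its value at level $\ell$ is $wx(X_\ell)$. The best fractional ratio is denoted $r_f$, so $r_f\ge r^*$.

The following three problems are tractable [21] and bimatroidal.

### 2.1 Matching

The elements are the edges of a graph $G=(V,E)$, and the feasible sets are its matchings. The union of two matchings is bipartite. The matchings inside it are thus the common independent sets of two partition matroids.

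### 2.2 Matroid Intersection

The feasible sets are the common independent sets of two matroids with polytime independence tests. We restrict both matroids to $A\cup B$. The convex hull of the common independent sets is the intersection of the two matroid polytopes [21].

### 2.3 Stable Sets in Claw-Free Graphs

Two stable sets of a claw-free graph induce a bipartite graph of maximum degree two. Split its edges into two matchings. Each matching defines a partition matroid on the vertices, which allows at most one end of each of its edges.

## 3 Rounding Incremental Solutions

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polytime algorithm with the following property. Let $\mathcal F$ be bimatroidal, let $w\in[0,1]^X$, and let $x$ be given as a convex combination of members of $\mathcal F$. Put $b_\ell=wx(X_\ell)$. The algorithm returns $S\in\mathcal F$ with*
$$w(S_\ell)\ \ge\ b_\ell-C\sqrt{b_\ell}\qquad\text{for every level }\ell .$$

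We first treat two matroids on a set $Z$. Let $P$ be the intersection of their polytopes. Lemma 1 says that a basic solution under few side constraints consists of alternating paths and cycles, apart from a few exceptional elements.

**Lemma 1.** *Let $y$ be a vertex of a polytope obtained from $P$ by fixing some coordinates to $0$ or $1$ and imposing $t$ linear equations. Let $F$ be its set of fractional coordinates. In polytime one can find a set $J\subseteq F$ with $|J|\le6t$, and a bipartite multigraph $H$ on $F$ of maximum degree two, such that:*

1. *$y_e+y_f=1$ for every edge $ef$ of $H$;*
2. *a point $y'\in[0,1]^Z$ lies in $P$ whenever $y'=y$ outside $F$, $y'\le y$ on $J$, and $y'_e+y'_f\le1$ for every edge $ef$ of $H$.*

*Proof.* Contract the elements of value $1$ and delete those of value $0$. This identifies the corresponding face of $P$ with the intersection of two matroid polytopes on $F$, so we may assume $Z=F$.

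For matroid $i\in\{1,2\}$, use submodular minimization to find a maximal chain $\emptyset=T_0\subset T_1\subset\dots\subset T_{p_i}$ of sets whose rank constraints are tight at $y$. By uncrossing, the chain spans all tight rank constraints of that matroid [13]. No coordinate of the vertex $y$ is zero, so
$$p_1+p_2+t\ge|F| .$$

Call the sets $T_j\setminus T_{j-1}$ *blocks*. The sum of $y$ over a block is an integer, so every block has at least two elements, and a block with exactly two has sum $1$. Let $J_i$ consist of the elements in no two-element block of matroid $i$. A block of size $s\ge3$ has $s-2\ge s/3$, and hence $|F|-2p_i\ge|J_i|/3$. For $J=J_1\cup J_2$ we get
$$|J|\le6(|F|-p_1-p_2)\le6t .$$
The edges of $H$ are the two-element blocks of both matroids. Thus $H$ is a union of two matchings, and property 1 holds.

For property 2, fix one matroid $\mathcal M$ with its chain $T_0,\dots,T_p$. Consider the minors $(\mathcal M|T_j)/T_{j-1}$ and $\mathcal M/T_p$. Since the chain is tight, $y$ restricts to a point in the polytope of each minor. So does $y'$: a minor on a two-element block has no loops, because $y>0$, and on every other minor $y'\le y$. A union of independent sets, one from each minor, is independent in $\mathcal M$. Hence $y'$ lies in the polytope of $\mathcal M$. □

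The exceptional elements may belong to early levels that cannot afford to lose them. We therefore never discard an element for being exceptional. We freeze it, and cut the paths only at late elements.

**Lemma 2.** *Let $Z$ be linearly ordered, $w\in[0,1]^Z$, and $z\in P$. In polytime one can find a common independent set $I$ with $w(I\cap Y)\ge wz(Y)-C_1\sqrt{w(Y)}$ for every prefix $Y$ of $Z$. Here $C_1$ is an absolute constant.*

*Proof.* We modify $z$ in rounds. At the start of a round, let $F$ be the set of fractional coordinates and $\Lambda=w(F)$. If $\Lambda<1$, return the elements of value $1$.

Otherwise put $t=\lceil\sqrt\Lambda\rceil\le2\sqrt\Lambda$ and $u(Y)=w(F\cap Y)$. For $0\le j\le t$, let $Y_j$ be the shortest prefix with
$$u(Y_j)\ge\Lambda\,(j/t)^4 .$$
Call $e\in F$ *late* if the prefix $Y$ ending at $e$ has $u(Y)>\Lambda/2$. The round has three steps.

1. Among the points of $P$ that agree with $z$ outside $F$ and on the $t$ sums $wz(Y_1),\dots,wz(Y_t)$, move to a vertex. Obtain $J$ and $H$ from Lemma 1.
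2. Let $L=\Lambda/(56t)$. Walk along each path or cycle of $H$, adding up the weights of late elements. Whenever the total exceeds $L$, delete the current element from $H$, set its value to $0$, and reset the total. Call the remaining components *pieces*.
3. Freeze the pieces that meet $J$. Every other piece has a value $\theta$ on one side of its bipartition and $1-\theta$ on the other. Treat these numbers $\theta$ as variables in $[0,1]$. Keeping the $t$ sums at their values after Step 2, move to a vertex of the resulting polytope.

By Lemma 1 the new point lies in $P$. Integral coordinates never change.

*Progress.* Step 2 deletes at most $\Lambda/L=56t$ elements, all of them late. The late elements of a piece weigh at most $2L$, where the factor two allows for a piece that wraps around the starting point of a cycle. At most $6t$ pieces are frozen, and at most $t$ others remain fractional after Step 3. The late elements that remain fractional therefore weigh at most $7t\cdot2L=\Lambda/4$. The elements of $F$ that are not late weigh at most $\Lambda/2$.

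Thus each round multiplies $\Lambda$ by at most $\frac34$, and there are $O(\log|Z|)$ rounds. Each point enters the next linear program only through its right-hand side, so bit lengths stay polynomial.

*Loss in one round.* Fix a prefix $Y$, and write $u=u(Y)=\Lambda s^4$ with $0\le s\le1$. For $j=\lfloor st\rfloor$ we have $Y_j\subseteq Y$ and
$$w\big(F\cap(Y\setminus Y_j)\big)\le\Lambda\big(s^4-(j/t)^4\big)\le\frac{4\Lambda s^3}{t}\le4u^{3/4}\Lambda^{-1/4}.$$
Steps 1 and 3 preserve $wz(Y_j)$, so each changes $wz(Y)$ by at most this amount. Step 2 affects $Y$ only if $u>\Lambda/2$. In that case it costs at most $112\sqrt\Lambda\le190\,u^{3/4}\Lambda^{-1/4}$.

*Total loss.* Put $U=w(Y)$. Since $u\le\min\{U,\Lambda\}$, a round costs $Y$ at most
$$200\min\big\{U^{3/4}\Lambda^{-1/4},\ \Lambda^{1/2}\big\}.$$
Use the first bound for rounds with $\Lambda\ge U$ and the second for the rest. As $\Lambda$ falls geometrically, both sums are $O(\sqrt U)$. Discarding the last fractional elements costs at most $\min\{1,U\}\le\sqrt U$. □

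Lemma 2 measures the error by the weight of the whole prefix, which may far exceed its fractional value. Merging solutions in pairs removes this difference, provided that all pairs in a stage are rounded together.

*Proof of Theorem 1.* Write $x=\sum_{i=1}^m\lambda_i\mathbf 1_{A_i}$, and take the least $q$ with $2^q\ge mn$. Form a list with $\lfloor2^q\lambda_i\rfloor$ copies of each $A_i$, and pad it with empty sets to length $2^q$. We halve this list repeatedly. Fix a level $\ell$, and let $\beta_h$ be the average of $w(A\cap X_\ell)$ over the list of length $2^h$. Then $\beta_q\ge b_\ell-1$, so $\sqrt{\beta_q}\ge\sqrt{b_\ell}-1$.

Given a list of length $2^h$, split it into pairs $(A,B)$. Let $Z$ be the disjoint union of the sets $A\cup B$, ordered by level. Give $Z$ the two direct sums of the matroids supplied for the pairs, and let $z=\frac12(\mathbf 1_A+\mathbf 1_B)$ on each summand. Lemma 2 returns one member of $\mathcal F$ in each summand. These form the next list, which does not depend on $\ell$.

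The prefix $Y$ of elements of level at most $\ell$ has $wz(Y)=2^{h-1}\beta_h$ and $w(Y)\le2^h\beta_h$. Therefore
$$\beta_{h-1}\ge\beta_h-c_h\sqrt{\beta_h},\qquad c_h=2C_1\,2^{-h/2}.$$
This implies $\sqrt{\beta_{h-1}}\ge\sqrt{\beta_h}-c_h$. Indeed, the claim is trivial if $\sqrt{\beta_h}\le c_h$, and otherwise $\beta_h-c_h\sqrt{\beta_h}\ge(\sqrt{\beta_h}-c_h)^2$.

Let $C=2(1+\sum_{h\ge1}c_h)$. The one set $S$ that remains satisfies $\sqrt{w(S_\ell)}\ge\sqrt{b_\ell}-C/2$, which gives the theorem. □

## 4 The Maximum Ratio Objective Function

We now apply the rounding theorem, show that its error cannot be improved, and classify the problems with a fixed number of levels.

**Theorem 2.** *Let $\mathcal F$ be tractable and bimatroidal, and let $k$ be part of the input.*

*(a) For weights in $[0,1]$, one can find in polytime a solution with $w(S_\ell)\ge r_f\nu_\ell-C\sqrt{\nu_\ell}$ for all $\ell$.*

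*(b) For unit weights, the max ratio problem has a PTAS.*

*Proof.* For (a), round an optimal fractional solution and use $r_f\nu_\ell\le b_\ell\le\nu_\ell$.

For (b), order $X$ by level and let $q=\lceil(C/\epsilon)^2\rceil$. We try all solutions with at most $q$ elements. If an optimal solution is larger, we guess the set $A$ of its first $q$ elements. Let $X'$ consist of the elements after the last one of $A$, and let $\mathcal F'=\{T\subseteq X':A\cup T\in\mathcal F\}$. This family is bimatroidal: for $T,T'\in\mathcal F'$, contract $A$ in the matroids supplied for $A\cup T$ and $A\cup T'$. Its convex hull corresponds to a face of $\mathrm{conv}(\mathcal F)$.

Find $y\in\mathrm{conv}(\mathcal F')$ maximizing $\min_\ell(|A\cap X_\ell|+y(X_\ell))/\nu_\ell$. For the correct guess this is at least $r^*$. Round $y$ by Theorem 1 and add $A$. A level with $y(X_\ell)=0$ loses nothing. A level with $y(X_\ell)=b>0$ contains all of $A$, has fractional value $q+b$, and loses at most $C\sqrt b\le\epsilon\sqrt{qb}\le\epsilon(q+b)$. □

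Bipartite matching is a special case of all three problems of Section 2. The next theorem thus shows that part (a) is tight for each of them.

**Theorem 3.** *There is a constant $c>0$ such that, for incremental bipartite matching with unit weights and $k$ part of the input, it is NP-hard to distinguish between the following cases:*

*(i) $r^*\ge\frac45$;*

*(ii) every matching $M$ has a level $\ell$ with $|M_\ell|\le\frac45\nu_\ell-c\sqrt{\nu_k}$.*

*This holds on graphs of maximum degree two with $r_f\ge\frac45$.*

*Proof.* We reduce from 3-SAT in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\gamma>0$, it is NP-hard to tell a satisfiable formula with $m$ clauses from one in which every assignment falsifies at least $\gamma m$ clauses [22].

For each variable, create a cycle of $10m$ edges, and identify its two perfect matchings with the two truth values. Divide the cycle into five paths of $2m$ edges, one for each clause containing the variable. In the path for clause $j$, the $m$ edges of the truth value that satisfies the clause get level $2j-1$. The other $m$ edges get level $2j$. Define *demands*
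$$b_{2j-1}=(3j-2)m,\qquad b_{2j}=3jm .$$
A satisfying assignment gives a matching of the cycles with $|M_\ell|\ge b_\ell$ for all $\ell$. For any formula, the fractional matching with value $\frac12$ on every edge also meets the demands.

Let $D=\gamma m/5$. We claim that in the unsatisfiable case every matching of the cycles misses some demand by at least $D$. Suppose not. The last demand is the size of a perfect matching, so fewer than $D$ cycles are not perfectly matched. Their variables occur in fewer than $\gamma m$ clauses. The other cycles define a partial assignment, which we extend arbitrarily. Some falsified clause $j$ then has all three of its cycles perfectly matched, so the matching has no edge of level $2j-1$. The earlier levels consist of $3(j-1)$ paths, each holding at most $m$ matching edges. Demand $b_{2j-1}$ is therefore missed by at least $m\ge D$, a contradiction.

It remains to turn the demands into one ratio. Let $\mu_\ell$ be the maximum matching size in the cycles at level $\ell$. Add a level $0$ with $g=30m^2$ disjoint *middle edges*. To *open* a middle edge at level $\ell$ is to attach a pendant edge of level $\ell$ to each of its ends. Arrange that by each level $\ell\ge1$:

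- exactly $g/2+2b_\ell$ middle edges have been opened, and
- exactly $p_\ell=4\mu_\ell+3b_\ell$ further isolated edges have appeared.

Both sequences are nondecreasing, and the first stays below $g$. Now $\nu_0=g$, and for $\ell\ge1$,
$$\nu_\ell=\tfrac32g+5(\mu_\ell+b_\ell),\qquad\tfrac45\nu_\ell=\tfrac65g+p_\ell+b_\ell .$$

Suppose an integral or fractional matching of the cycles meets the demands. Add the pendant edges of $g/5$ middle edges opened at level $1$, all other middle edges, and all isolated edges. The result has ratio $\frac45$. Thus $r_f\ge\frac45$ always holds, and a satisfiable formula gives case (i).

Conversely, suppose $|M_\ell|>\frac45\nu_\ell-D/2$ for all $\ell$. Level $0$ shows that fewer than $g/5+D/2$ middle edges are unused. The middle and pendant edges then contribute less than $\frac65g+D/2$ to any level, so the cycles contribute more than $b_\ell-D$. This is impossible in the unsatisfiable case. The last level has optimum $75m^2$, so case (ii) holds with $c=\gamma/90$. □

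In particular, the problem has no FPTAS unless P = NP. The instances in case (ii) can be arbitrarily large and have $r_f\ge\frac45$. They show, with no complexity assumption, that the loss in Theorem 1 is necessary.

The reduction uses many levels. For few levels the answer is different.

**Theorem 4.** *The following are equivalent under deterministic polytime Turing reductions:*

*(a) bipartite exact matching;*

*(b) max ratio bipartite matching with unit weights, for any fixed $k\ge3$;*

*(c) max ratio bipartite matching with integer weights given in unary, for any fixed $k\ge2$.*

*Hence (b) and (c) can be solved exactly in randomized polytime.*

We use the following padding lemma.

**Lemma 3.** *Consider a matching instance with integer weights, level optima $\mu_\ell$, and integer demands $b_\ell$. Suppose the deficits $\Delta_\ell=\mu_\ell-b_\ell$ satisfy $0<\Delta_1<\dots<\Delta_k$, and let $Q=\mu_k+1$. One can add at most $Q\Delta_k$ isolated unit edges so that ratio $1-1/Q$ is achievable if and only if the original instance has a matching meeting all demands.*

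*Proof.* Let $Q\Delta_\ell-\mu_\ell$ isolated edges be present at level $\ell$. These numbers are positive and increasing. The new optima are $Q\Delta_\ell$, so ratio $1-1/Q$ means that each level $\ell$ is within $\Delta_\ell$ of its optimum. □

*Proof of Theorem 4.* We first reduce (b) and (c) to (a). Let $W$ be the largest weight, and give an edge $e$ of level $\ell$ the code $w_e(nW+1)^{\ell-1}$. The total code of a matching determines its value at every level. For fixed $k$ there are polynomially many totals, and it suffices to test each one.

Add a copy of the graph with code $0$ on all edges, and join each vertex to its copy by an edge of code $0$. The result is bipartite, and every original matching extends to a perfect matching with the same total. Color the edges of code $0$ blue. Replace each edge of code $a\ge1$ by a path of $2a-1$ edges, alternately red and blue, with red at both ends. The total code becomes the number of red edges. A matching can be recovered by deleting edges one at a time.

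For the other direction, take a bipartite graph with $s$ vertices on each side and $\rho$ red edges, and a target $0\le\kappa\le s$.

*Three levels.* Give the blue edges level $2$. Replace each red edge $uv$, with $u$ on the left, by a path $u,p,q,v$ whose edges have levels $1,2,3$. Call this graph $G'$. Perfect matchings with $j$ red edges correspond to perfect matchings of $G'$ with level values $(j,\ \rho+s-j,\ \rho+s)$.

Consider $\Phi(M)=|M_1|+|M_2|+2|M_3|$, to which edges of levels $1,2,3$ contribute $4,3,2$. Give potential $\frac32$ to the original vertices, $\frac52$ to each $p$, and $\frac12$ to each $q$. Each edge contributes the sum of the potentials of its ends. So on $G'$ we have $\Phi\le3\rho+3s$, with equality exactly for perfect matchings.

Add $s+1$ disjoint three-edge paths with levels $(3,2,3)$, and $g$ more with levels $(3,1,3)$. Each contributes at most $4$ to $\Phi$. The first kind attains $4$ only with its two outer edges. The second attains it with either its middle edge or its two outer edges. Set
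$$b=\big(\kappa+g-1,\ \ \rho+s-\kappa+g-1,\ \ \rho+s+2(s+1)+g+1\big).$$
We claim that there is a perfect matching with $\kappa$ red edges if and only if these demands can be met.

[⇒] Use the corresponding matching of $G'$. Add the outer edges of all paths of the first kind and of one path of the second kind, and the middle edges of the remaining paths.

[⇐] We have $b_1+b_2+2b_3=3\rho+3s+4(s+1)+4g$, which is the upper bound on $\Phi$. A matching that meets the demands therefore meets them with equality, and attains the bound on $G'$ and on every added path. In particular it is perfect on $G'$. Level $3$ forces exactly one path of the second kind to use its outer edges, and level $1$ then gives $j=\kappa$.

Let $\delta_\ell$ be the level $\ell$ optimum of $G'$ minus the $\ell$th entry of $(\kappa,\rho+s-\kappa,\rho+s)$. If some $\delta_\ell$ is negative, the answer is no. Also $\delta_1\le s$. The deficits are $(\delta_1+1,\ \delta_2+s+2,\ \delta_3+g-1)$, so Lemma 3 applies with $g=\delta_2+s+4$.

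*Two levels.* Give the red edges level $1$ and weight $1$, and the blue edges level $2$ and weight $2$. On this graph $\Phi(M)=w(M_1)+w(M_2)$ equals $2|M|\le2s$. Add disjoint two-edge paths with levels $(1,2)$: one with weights $(1,3)$, and $s+2$ with weights $(2,3)$. The unique maximizers of $\Phi$ on these paths have level values $(0,3)$ and $(2,2)$, respectively. Set
$$b=\big(\kappa+2(s+2),\ \ 2s-\kappa+3+2(s+2)\big).$$
Again $b_1+b_2$ is the upper bound on $\Phi$, so the demands can be met exactly when some perfect matching has $\kappa$ red edges. Define $\delta_1,\delta_2$ as before, relative to $(\kappa,2s-\kappa)$. We may assume both are nonnegative, and $\delta_1\le s$. The deficits are $(\delta_1+1,\ \delta_2+s+2)$, and Lemma 3 applies.

For larger $k$, repeat the last level. The final assertion follows from [18]. □

## 5 Weighted Matching with Many Levels

With weights, a single edge may carry much of a level's value, and this can happen at logarithmically many scales. Enumerating such edges as in Theorem 2 would take quasi-polynomial time. For matching we avoid this by separating the heavy edges from the light ones.

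**Theorem 5.** *For incremental matching in an arbitrary graph with $n$ edges, weights in $\{1,\dots,W\}$, and any number of levels, a $(1-\epsilon)$-approximation to the max ratio can be found deterministically in time $(nW)^{O(1/\epsilon^6)}$.*

Here we assume $k\le n$, since a level that adds no edge can be dropped. The first of two lemmas rounds the light edges at all scales at once.

**Lemma 4.** *Let the edges of a graph have sizes in $[0,1]$ and be partitioned into classes. Let $x$ be a convex combination of matchings that gives each class total size at most $U$, where $U\ge1$. In polytime one can find a matching whose size in each class is at least that of $x$ minus $O(\sqrt U)$.*

*Proof.* Form a list of $2^q$ matchings as in the proof of Theorem 1. For a fixed class, let $\beta_h$ be its average size over the list of length $2^h$. Then $\beta_q\le U$, and $\beta_q$ is within $1$ of the size under $x$.

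To halve the list, pair its members and place the pairs on disjoint copies of the graph. Keep the edges common to a pair. The other edges form alternating paths and cycles. Let $L=L_h=\lceil\sqrt{2^hU}\rceil$, and divide each component into *runs* of $L$ consecutive edges and one remainder of fewer than $L$ edges.

Separately, sort these edges within each class by nonincreasing size, and divide them into consecutive *groups* of $L$, the last possibly smaller. Any $i$ runs meet at least $i$ groups. By Hall's theorem we can delete one edge from every run while deleting at most one from each group. An edge is no larger than the average of the preceding group, so the class loses size at most $1+2^h\beta_h/L$.

Every remaining component has at most $3L$ edges, and we must choose one of its two matchings. The Beck–Fiala procedure [23] rounds a point of the unit cube to a $0/1$ point in polytime. If every column of a matrix has $\ell_1$-norm at most $t$, it changes no row's value by more than $t$. Apply it to the all-$\frac12$ point, with one row per class and one column per component. An entry is the difference between the sizes of the component's two matchings in that class, so $t=3L$. We obtain
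$$\beta_{h-1}\ge(1-1/L_h)\,\beta_h-7L_h2^{-h}.$$
Hence $\beta_0\ge\beta_q-\sum_h(U/L_h+7L_h2^{-h})=\beta_q-O(\sqrt U)$. □

The second lemma lists candidate vertex sets to reserve for the heavy edges.

**Lemma 5.** *Let $\eta=2^{-a}$ be sufficiently small, with $a$ an integer, and let $N\ge\log_2|V|$ be an integer. In time $2^{O(aN)}\mathrm{poly}(|V|)$ one can list subsets of $V$ with the following property. Let $K,V_1,\dots,V_d$ be any disjoint vertex sets with $|K|\le N$ and $d\le\eta^2N$, and let the vertices have any nonnegative weights. Then some listed set contains $K$ and has at most a $16\eta$ fraction of the weight of each $V_j$.*

*Proof.* Give each vertex $a$ bits, and select it if all are $1$. Almost $2aN$-wise independent bits [24] yield a sample space $\Omega$ of subsets, constructible within the stated time. In it, every membership pattern on at most $2N$ vertices has probability within a factor two of its probability under independent selection at rate $\eta$. We list all intersections of two members of $\Omega$.

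Draw $R$ from $\Omega$ conditioned on $K\subseteq R$. Any $i\le N$ vertices outside $K$ all lie in $R$ with probability at most $4\eta^i$. Sort each $V_j$ by nonincreasing weight. For a power of two $m<2|V|$, call $(j,m)$ *bad* if $R$ contains at least $s=\lceil8\eta m\rceil$ of the first $m$ vertices of $V_j$. (If $|V_j|<m$, take all its vertices.) Counting subsets of size $i=\min\{s,N\}$ gives
$$\Pr[(j,m)\text{ is bad}]\le4\eta^i\binom mi\Big/\binom si\le4\Big(\frac{e\eta m}{s}\Big)^i\le4\big(2^{-8\eta m}+2^{-N}\big).$$

Let $Y$ be the union, over all bad pairs $(j,m)$, of the first $m$ vertices of $V_j$. Summing over powers of two shows that $|Y|$ has expectation $O(d/\eta)$, which is at most $N$ for small $\eta$. Fix $R$ with $|Y|\le N$. Some $R'\in\Omega$ contains $K$ and avoids $Y$.

The set $R\cap R'$ contains $K$. Among the first $m$ vertices of $V_j$ it has at most $8\eta m$ when $m$ is a power of two, and so at most $16\eta m$ for every $m$. The weights are nonincreasing, so summation by parts completes the proof. □

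*Proof of Theorem 5.* Let $\eta=\Theta(\epsilon)$ be a sufficiently small power of $\frac12$, and let $\delta=\eta^4$. Let $d=O(\eta^{-1}\log(nW))$ be the number of powers of $1+\eta$ in $[1,nW]$, and put $N=4d/\delta$. Fix an optimal matching $M^*$. Its ratio is positive, since one edge of level $1$ already has positive ratio. The algorithm tries all of the guesses below and returns the best matching it finds.

*Reducing the levels.* For each of the $d$ powers, mark the first level, if any, whose optimum reaches that power. At each marked level, round $w(M^*_\ell)$ down to a power of $1+\eta$. Keep the first marked level for each distinct result. This gives levels $\ell_1<\dots<\ell_s$ and powers $B_1<\dots<B_s$, with $s\le d$ and
$$B_j\le w(M^*_{\ell_j})\le2B_j,\qquad\sum_{i\le j}B_i\le2B_j/\eta .$$
We guess these levels and powers among at most $4^d$ possibilities. For every level $\ell$ there is some $\ell_j\le\ell$ with $B_j\ge r^*\nu_\ell/(1+\eta)^2$. It thus suffices to reach weight $(1-O(\eta))B_j$ at each level $\ell_j$.

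*Class $j$* consists of the edges with level in $(\ell_{j-1},\ell_j]$, where $\ell_0=0$. Later edges are ignored. An edge of class $j$ is *heavy* if its weight exceeds $\delta B_j$, and *light* otherwise. The heavy edges of $M^*$ number at most $2/\delta$ per class, so their set $K$ of endpoints has size at most $N$. Let $\sigma_j$ be the weight of the light edges of $M^*$ in class $j$, rounded down to a multiple of $\eta^2B_j$. We guess these numbers among at most $(2/\eta^2+1)^d$ possibilities.

*Separating the edges.* Let $V_j$ be the set of endpoints of the light edges of $M^*$ in class $j$, each weighted by its edge. By Lemma 5 we can guess a set $R\supseteq K$ such that, in each class $j$, the light edges of $M^*$ that avoid $R$ weigh at least $(1-32\eta)\sigma_j$.

*Light edges.* By linear programming, find a convex combination of matchings of light edges in $G-R$ with weight exactly $(1-32\eta)\sigma_j$ in each class $j$. One exists because the matching polytope is closed downward. Apply Lemma 4 with sizes $w_e/(\delta B_j)$ and $U=2/\delta$. The resulting matching has weight at least $(1-32\eta)\sigma_j-O(\eta^2)B_j$ in class $j$.

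*Heavy edges.* Inside $G[R]$ we seek a matching of heavy edges whose weight in classes $1,\dots,j$ is at least
$$B_j-\sum_{i\le j}(\sigma_i+\eta^2B_i)\qquad\text{for every }j .$$
The heavy edges of $M^*$ qualify. One can construct $2^{O(N)}\mathrm{poly}(n)$ colorings of $V$ with $N$ colors, one of which is injective on $K$ [16]. For each coloring, scan the heavy edges of $G[R]$ in order of class. For every color set, maintain a heaviest matching whose endpoints use exactly those colors, each once. After class $j$, discard the entries that miss the $j$th requirement. Later requirements depend only on the accumulated weight, so this dynamic program finds a qualifying matching.

The two matchings are vertex-disjoint. At level $\ell_j$ their union has weight at least
$$B_j-32\eta\sum_{i\le j}\sigma_i-O(\eta^2)\sum_{i\le j}B_i\ \ge\ (1-O(\eta))B_j .$$
The total running time is $2^{O(N\log(1/\eta))}\mathrm{poly}(n)=(nW)^{O(1/\epsilon^6)}$. □

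Finally, the polynomial dependence on $W$ cannot be removed, even at the price of a much weaker guarantee.

**Theorem 6.** *Consider max ratio bipartite matching with $n$ edges, integer weights at most $W$ given in binary, and $k$ part of the input. For every fixed $c>0$, it is NP-hard to approximate within a factor $2^{-n^c}$. Under the Exponential Time Hypothesis, it has no constant-factor approximation running in time $W^{o(1)}\mathrm{poly}(n)$.*

*Proof.* 3-SAT reduces with linear growth to formulas with at most three literals per clause in which each literal occurs at most twice [25]. Take such a formula with $m$ clauses. For each variable create a four-cycle. One pair of opposite edges represents its positive occurrences and the other pair its negative occurrences, and unused edges are removed. Matchings are then exactly the consistent sets of occurrences.

Give an occurrence in clause $j$ level $j$ and weight $Q^j$, where $Q\ge2$. Then $Q^j\le\nu_j\le6Q^j$. A satisfying assignment gives a matching with an edge of every level, so $r^*\ge\frac16$. If the formula is unsatisfiable, every matching misses some level $j$ and has weight at most $6Q^{j-1}$ there, so $r^*\le6/Q$.

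Taking $Q=2^{\lceil n^c\rceil+6}$ proves the first claim. For the second, take $Q$ to be a large constant, so that $W=2^{O(m)}$. The assumed algorithm would decide satisfiability in time $2^{o(m)}$, contradicting the hypothesis [26]. □
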